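\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\newcommand{\proof}{\par{\it Proof}. \ignorespaces}
\newcommand{\eproof}{\hfill$\Box$\par\medskip}
\newcommand{\setR}{{\mathbb R}}
\newcommand{\setC}{{\mathbb C}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\gdim}{gdim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The topology of small structured perturbations of defective eigenvalues of $\Delta$-Hermitian and Hamiltonian matrices}
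\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the set of all small structured perturbations of a complex $\Delta$-Hermitian or Hamiltonian matrix with arbitrary Jordan structure and signs. Two perturbed matrices whose eigenvalues on the axis of symmetry are all of definite type can be joined by a path of nearby matrices of the same kind if and only if each original eigenvalue has split with the same ordered list of signs. For a single eigenvalue on the axis, the perturbations that split it along the axis with prescribed signs have the homotopy type of an explicit variety of flags of invariant subspaces, whose Betti numbers we compute. The perturbations that remove it from the axis have the homotopy type of the set of Lagrangian invariant subspaces. For real Hamiltonian matrices the connectedness theorem holds in the nonsingular case. At the eigenvalue zero we give the two corresponding models and show that connectedness can fail.
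\end{abstract}

\section{Introduction}
Imaginary eigenvalues of Hamiltonian matrices decide the stability of linear Hamiltonian systems, the solvability of Riccati equations, and the passivity of control systems. Depending on the application, one wants a small Hamiltonian perturbation to keep such eigenvalues on the axis or to remove them from it \cite{AlaBKMM11,MehX08,MehX24}. The same questions arise for the real eigenvalues of a $\Delta$-Hermitian matrix $C$.

Building on \cite{Xu23}, Xu \cite{Xu25} expands the eigenvalues and invariant subspaces of $C+tD$ near a defective eigenvalue, under a generic condition on $D$. The general case is left open there. It cannot be avoided in the questions above. If the eigenvalue has a Jordan block of size at least three, then every generic direction moves some eigenvalues off the axis.

In this paper we consider all small perturbations at once, and ask how they are organized. Call a $\Delta$-Hermitian matrix {\em collision-free} if $\Delta$ is definite on the eigenspace of each real eigenvalue. The signs of these eigenvalues, read from left to right, form a word $w$. Let $C=\alpha I+N$ be complex, with $\alpha$ real and $N$ nilpotent, and let $\cU_w(\epsilon)$ be the set of collision-free matrices with word $w$ at distance less than $\epsilon$ from $C$. We prove the following for every Jordan structure, every choice of signs, and all small $\epsilon$.
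\begin{enumerate}
\item The set $\cU_w(\epsilon)$ is empty or path connected. So the word is the only obstruction to deforming one small perturbation into another without a collision.
\item If all eigenvalues stay on the axis, $\cU_w(\epsilon)$ is homotopy equivalent to a projective variety of flags of invariant subspaces of $C$. When nonempty it is simply connected, and a recursion on the block sizes and signs gives its homology.
\item If all eigenvalues leave the axis, $\cU_w(\epsilon)$ is homotopy equivalent to the set of Lagrangian invariant subspaces of $C$. It follows that when removal is possible, it can be done by a rule that is continuous in the data near $C$ if and only if all Jordan blocks have even size and the same sign.
\end{enumerate}
These are Theorem~\ref{main} and Corollary~\ref{rule}. Theorem~\ref{general} treats an arbitrary spectrum, and Theorem~\ref{real} treats real Hamiltonian matrices.

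The global classification of stability domains by signs is due to Krein and to Gelfand and Lidskii; see \cite{GelL55,GohLR83}. It does not give the local statement, since a connecting path may have to travel far from $C$. Indeed, the local statement is false for real Hamiltonian matrices at the eigenvalue zero. Local pictures are known for singularities of low codimension \cite{Gal82,MaiS99}. The question of which structures occur near a given one has been studied for a fixed eigenvalue in \cite{Djo82,StaS26}, and for real spectra, in the language of representation theory, in \cite{BarV83,Tra05}. Our subject is the shape of the sets, and we claim no novelty for criteria that they be nonempty.

The main tool is a homeomorphism between the $\Delta$-Hermitian matrices with real spectrum and a set of triangular pairs (Theorem~\ref{model}). The idea behind it is hyperk\"ahler rotation \cite{Kro90}, applied to the chains of linear maps of \cite{KraP79,Nak94}. Correspondences of this kind are known for single orbits \cite{Bie07,Ver95}, and the related limit cycles are compared in \cite{SchV00}. Closest in method is the work of Chen and Nadler \cite{CheN23}. Their homeomorphism also allows the eigenvalues to vary, but, in the present terms, perpendicularly to the axis. We need variation along the axis, continuously through all collisions, and we give an elementary proof.

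Section~\ref{sec2} collects definitions and known facts. Section~\ref{sec3} contains the results for $\Delta$-Hermitian matrices and Section~\ref{sec4} those for Hamiltonian matrices. Conclusions are drawn in Section~\ref{sec5}.

We write $B^\ast$, $B^T$, $\bar B$, $B^+$ and $\|B\|$ for the adjoint, transpose, complex conjugate, Moore--Penrose inverse and Frobenius norm of $B$. For Hermitian $B$, the pair $\In B$ counts the positive and the negative eigenvalues. The Euclidean orthogonal complement of a subspace $U$ is $U^\perp$, the orthogonal projector onto $U$ is $\Pi_U$, and $\imath=\sqrt{-1}$.

\section{Preliminaries}\label{sec2}
Let $\Delta\in\setC^{n\times n}$ be Hermitian and invertible. A matrix $A$ is {\em $\Delta$-Hermitian} if $\Delta A$ is Hermitian. A subspace $R$ is {\em neutral} if $u^\ast\Delta v=0$ for all $u,v\in R$, and {\em Lagrangian} if in addition $\dim R=n/2$.

The real eigenvalues of a collision-free matrix are semisimple. List them in nondecreasing order with multiplicities, and replace each by the sign of $\Delta$ on its eigenspace. The result is the {\em word} of the matrix. The set $\cU_w$ of collision-free matrices with word $w$ is open, because definite spectral subspaces stay definite under small perturbations. The length of $w$ is $|w|$, and the empty word is $\emptyset$.

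\begin{proposition}\label{can}
Let $C=\alpha I+N$ be $\Delta$-Hermitian, with $\alpha\in\setR$ and $N$ nilpotent.
\begin{enumerate}
\item[(a)] There is a basis of Jordan chains $e_{i1},\ldots,e_{im_i}$, with $Ne_{i1}=0$ and $Ne_{ij}=e_{i,j-1}$, such that $e_{ij}^\ast\Delta e_{i,m_i+1-j}=\sigma_i\in\{\pm1\}$ and all other such products vanish. The pairs $(m_i,\sigma_i)$ are unique up to order.
\item[(b)] The set $\cL(N)$ of Lagrangian invariant subspaces of $N$ is a single point if and only if all $m_i$ are even and all $\sigma_i$ are equal.
\end{enumerate}
\end{proposition}
\proof See \cite{GohLR83} for (a) and \cite{FreMX02,RanR84} for (b). \eproof

A {\em grading} of a space $V$ is an involution $S$, with eigenspaces $V^+$ and $V^-$. A subspace $F$ is {\em graded} if $SF=F$, and then $\gdim F=(\dim F\cap V^+,\dim F\cap V^-)$. A map between graded spaces is {\em even} if it commutes with the gradings, and {\em odd} if it anticommutes with them. In the basis of Proposition~\ref{can} define
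\begin{equation}\label{grading}
Se_{ij}=(-1)^{m_i-j}\sigma_i e_{ij}.
\end{equation}
Then $N$ is odd, and inspection of a single block gives
\begin{equation}\label{inertia}
\gdim\range N^j=\In\big(\Delta(-N)^j\big),\qquad j\ge0.
\end{equation}
Every odd nilpotent $X$ has a Jordan basis consisting of vectors in $V^+\cup V^-$; one uses graded complements in the usual construction. Hence the pairs $\gdim\range X^j$, $j\ge0$, determine $X$ and the grading up to simultaneous similarity.

Let $w$ be a word of length $\dim V$ whose maximal runs of equal letters have lengths $d_1,\ldots,d_r$ and signs $\tau_1,\ldots,\tau_r$. For an odd nilpotent $X$, let $\cF_w(X)$ be the projective variety of flags
\[
0=F_0\subset F_1\subset\cdots\subset F_r=V
\]
of graded $X$-invariant subspaces such that $F_k/F_{k-1}$ has dimension $d_k$ and the grading acts on it as $\tau_kI$. Since $X$ is odd, $XF_k\subseteq F_{k-1}$. The symbol $\cF_w(N)$ always refers to the grading (\ref{grading}).

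We use the following standard facts about semialgebraic sets.
\begin{lemma}\label{top}
Let $Y$ be a semialgebraic set, let $\rho:Y\to[0,\infty)$ be continuous and semialgebraic, and put $Y_\epsilon=\{\rho<\epsilon\}$. Let $\epsilon$ be sufficiently small.
\begin{enumerate}
\item[(a)] The inclusions $Y_{\epsilon'}\subseteq Y_\epsilon$, $0<\epsilon'<\epsilon$, are homotopy equivalences. A second such function gives the same homotopy type if every sublevel set of either function contains one of the other.
\item[(b)] If $\rho$ is proper, the inclusion $\rho^{-1}(0)\subseteq Y_\epsilon$ is a homotopy equivalence.
\end{enumerate}
\end{lemma}
\proof
By Hardt's theorem, $\rho$ is a trivial fibration over some interval $(0,\epsilon_0)$; see \cite[Sec.~9.3]{BocCR98}. This gives the first claim. The second follows by nesting four sets taken alternately from the two families. For (b), triangulate $\{\rho\le1\}$ with $\rho^{-1}(0)$ as a subcomplex \cite[Sec.~9.2]{BocCR98}, and nest the sets $Y_\epsilon$ in the same way with regular neighborhoods of that subcomplex.
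\eproof

\section{Perturbation sets of $\Delta$-Hermitian matrices}\label{sec3}
After a change of basis we may assume $\Delta=\Delta^\ast=\Delta^{-1}$. By Lemma~\ref{top}(a), the resulting change of norm is harmless. Now $\Delta$ is itself a grading of $\setC^n$.

\subsection{A triangular model for real spectra}
Call $(\Xi,X)$ a {\em Schur pair} if, in some orthonormal basis, $\Xi=\diag(x_1,\ldots,x_n)$ with real $x_1\le\cdots\le x_n$, and $X$ is strictly upper triangular. Call it {\em graded} if $\Xi$ is even and $X$ is odd with respect to $\Delta$. The basis can then be chosen among eigenvectors of $\Delta$, because the compression of $X$ to each eigenspace of $\Xi$ is odd and nilpotent. In a Schur pair one can move the eigenvalues and keep $X$ fixed. We will transfer this freedom to $\Delta$-Hermitian matrices.

Consider systems of maps $P_k:\setC^k\to\setC^{k+1}$ and $Q_k:\setC^{k+1}\to\setC^k$, $1\le k<n$. Maps with index $0$ or $n$ are zero. For $1\le k\le n$ define
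\begin{align*}
\mu_k=\mu_k(P,Q)&=P_{k-1}P_{k-1}^\ast+Q_kQ_k^\ast-P_k^\ast P_k-Q_{k-1}^\ast Q_{k-1},\\
\nu_k=\nu_k(P,Q)&=P_{k-1}Q_{k-1}-Q_kP_k.
\end{align*}
Note that $\sum_k\tr\mu_k=0$. A {\em ladder} is such a system together with real numbers $x_1\le\cdots\le x_n$ that satisfy
\begin{equation}\label{lad}
\nu_k(P,Q)=0,\qquad\mu_k(P,Q)=-\zeta_kI,\qquad \zeta_k:=x_{k+1}-x_k,\qquad 1\le k<n.
\end{equation}
Define a second system by $B_k=P_k+Q_k^\ast$ and $E_k=P_k^\ast-Q_k$. Multiplying out gives
\[
\nu_k(B,E)=\mu_k-\nu_k+\nu_k^\ast,\qquad\mu_k(B,E)=2(\nu_k+\nu_k^\ast).
\]
So (\ref{lad}) is equivalent to
\begin{equation}\label{lad2}
\nu_k(B,E)=-\zeta_kI,\qquad\mu_k(B,E)=0,\qquad1\le k<n.
\end{equation}
Put $\wh P_k=P_{n-1}\cdots P_k$, $\wh B_k=B_{n-1}\cdots B_k$ and $\wh E_k=E_k\cdots E_{n-1}$, all equal to $I$ for $k=n$, and let $G_k=\range\wh P_k$. With a ladder we associate
\begin{equation}\label{out}
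\begin{split}
&X=P_{n-1}Q_{n-1},\qquad\Xi=x_nI-\sum_{k<n}\zeta_k\Pi_{G_k},\\
&A=x_nI-B_{n-1}E_{n-1}=x_nI-\mu_n+X-X^\ast.
\end{split}
\end{equation}

Let $A_k=x_kI-B_{k-1}E_{k-1}$, so that $A_n=A$. By (\ref{lad2}), $A_k=x_{k+1}I-E_kB_k$ for $k<n$. Hence $A_{k+1}B_k=B_kA_k$ and $E_kA_{k+1}=A_kE_k$, and by induction $A_k$ has the eigenvalues $x_1,\ldots,x_k$. These relations and $\nu_k=0$ give
\begin{gather}
\wh P_kQ_k=X\wh P_{k+1},\quad
\wh B_kE_k=(x_{k+1}I-A)\wh B_{k+1},\quad
B_k\wh E_k=\wh E_{k+1}(x_{k+1}I-A),\label{int}\\
\wh B_k\wh E_k=\prod_{i>k}(x_iI-A),\qquad
\wh E_k\wh B_k=\prod_{i>k}(x_iI-A_k).\label{prod}
\end{gather}
In particular $XG_k\subseteq G_{k-1}$, where $G_0=0$.

We need two trace identities. In both, $f:\setC^a\to\setC^b$ runs through the maps of a system. A family of subspaces $U_k\subseteq\setC^k$ is {\em invariant} if $fU_a\subseteq U_b$ for all $f$. It is {\em reducing} if the family $(U_k^\perp)$ is invariant as well. The systems $(P,Q)$ and $(B,E)$ have the same reducing families. For an invariant family,
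\begin{equation}\label{tr1}
\sum_k\tr(\mu_k\Pi_{U_k})=\sum_f\big(\|\Pi_{U_b}f\|^2-\|f\Pi_{U_a}\|^2\big)=\sum_f\|\Pi_{U_b}f\Pi_{U_a^\perp}\|^2 .
\end{equation}
If matrices $g_k$ {\em intertwine} two systems, that is, $g_bf=f'g_a$ for all $f$, then
\begin{equation}\label{tr2}
\sum_f\|g_af^\ast-f'^\ast g_b\|^2=\sum_k\tr\big(g_k^\ast\mu_k'g_k-g_k\mu_kg_k^\ast\big).
\end{equation}
To see this, subtract $\sum_f\|g_bf-f'g_a\|^2=0$ from the left side. The mixed terms cancel.

\begin{lemma}\label{ladder}
\begin{enumerate}
\item[(a)] For every ladder, the subspaces $U_k=\ker\wh P_k$ form a reducing family, $\ker\wh B_k=U_k$, and $\range\wh E_k=U_k^\perp$. If $\zeta_k>0$, then $U_k=0$. So $(\Xi,X)$ is a Schur pair, and $\Xi$ has the eigenvalues $x_1,\ldots,x_n$.
\item[(b)] The family $(G_k)$ is the smallest increasing family of subspaces $G'_k\subseteq\setC^n$ such that $XG'_{k+1}\subseteq G'_k$, and $G'_k\supseteq G_k$ whenever $k=n$ or $\zeta_k>0$.
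\item[(c)] Two ladders have the same $A$ if and only if they have the same $(\Xi,X)$.
\item[(d)] The maps that send a ladder to $A$ and to $(\Xi,X)$ are continuous and proper.
\end{enumerate}
\end{lemma}
\proof
(a) By (\ref{int}), the family $(U_k)$ is invariant for $(P,Q)$, and $U_n=0$. The left side of (\ref{tr1}) is $-\sum\zeta_k\dim U_k\le0$, so both sides vanish. Thus the family is reducing, and $U_k=0$ if $\zeta_k>0$. It contains every reducing family that vanishes at $k=n$. The same argument for $(B,E)$ shows that $(\ker\wh B_k)$ is also the largest such family. So the two coincide.

Next let $(W_k)$ be invariant for one of the two systems, with $W_n=\setC^n$. In the case of $(P,Q)$, assume also that $W_k=\setC^k$ whenever $\zeta_k>0$. The left side of (\ref{tr1}) then equals the sum of the full traces, which is zero. So the family is reducing and
\begin{equation}\label{big}
W_k^\perp\subseteq U_k.
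\end{equation}
By (\ref{int}), this applies to $W_k=\range\wh E_k$. The opposite inclusion $\range\wh E_k\subseteq U_k^\perp$ holds because $(U_k^\perp)$ is invariant.

(b) The family $(G_k)$ has the stated properties. For any other such family, (\ref{big}) applies to $W_k=\wh P_k^{-1}(G_k')$. Since also $U_k\subseteq W_k$, we get $W_k=\setC^k$, that is, $G_k\subseteq G'_k$.

(c) Suppose two ladders have the same $(\Xi,X)$. They have the same $x_k$. The spaces $G_k$ with $\zeta_k>0$ are spectral subspaces of $\Xi$, so by (b) all $G_k$ agree. Put $g_k=(\wh P_k')^+\wh P_k$. Then $g_n=I$, $\wh P'_kg_k=\wh P_k$ and $\range g_k\subseteq U_k'^\perp$. The $g_k$ intertwine $(P,Q)$ and $(P',Q')$. Indeed, both sides of $g_bf=f'g_a$ take values in $U_b'^\perp$, and by (\ref{int}) they agree after multiplication by $\wh P'_b$.

The right side of (\ref{tr2}) is $\tr\mu'_n-\tr\mu_n$. This is zero, since both traces equal $\sum_kk\zeta_k$. So the $g_k$ intertwine the adjoint maps, and therefore $(B,E)$ and $(B',E')$. Since $g_n=I$, we obtain $A=A'$.

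Conversely, suppose $A=A'$. The $x_k$ agree, and $\range\wh B_k=\range\wh B_k'$ by (a) and (\ref{prod}). The same argument with $g_k=(\wh B_k')^+\wh B_k$ shows that these matrices intertwine $(P,Q)$ and $(P',Q')$. Hence $X=X'$ and $\range\wh P_k\subseteq\range\wh P_k'$. By symmetry the ranges are equal, and $\Xi=\Xi'$.

(d) The term $\zeta_k\Pi_{G_k}$ is continuous, because $\wh P_k$ has rank $k$ where $\zeta_k>0$. The scaling $(P,Q,x)\mapsto(sP,sQ,s^2x)$, $s>0$, preserves ladders and multiplies $A$, $\Xi$ and $X$ by $s^2$. By compactness it suffices to show that only the zero ladder has $A=0$ or $(\Xi,X)=0$. By (c), we may assume the latter. Then $x=0$, and $G_{n-1}=0$ by (b). So $U_{n-1}=\setC^{n-1}$, which forces $P_{n-1}=0$ and $Q_{n-1}=0$. The remaining maps form a shorter ladder with $P_{n-2}Q_{n-2}=0$, and induction finishes the proof.
\eproof

\begin{theorem}\label{model}
There is a semialgebraic homeomorphism $\Phi$ from the set of Schur pairs onto a closed set of matrices, such that $A=\Phi(\Xi,X)$ has the same eigenvalues as $\Xi$ and the following hold.
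\begin{enumerate}
\item[(a)] $\Phi$ commutes with unitary similarities and with complex conjugation, and $\Phi(-\Xi,X^\ast)=-\Phi(\Xi,X)$.
\item[(b)] $\Phi$ maps the graded Schur pairs onto the $\Delta$-Hermitian matrices with real spectrum. For a graded pair and each eigenvalue, $\Delta$ has the same inertia on the root subspace of $A$ as on the eigenspace of $\Xi$.
\item[(c)] If $A=\alpha I+N$ is $\Delta$-Hermitian with $N$ nilpotent, then $\Xi=\alpha I$, and $(X,\Delta)$ is simultaneously similar to $(N,S)$, with $S$ given by (\ref{grading}).
\end{enumerate}
\end{theorem}
\proof
We construct ladders by minimization, using the following variation. Fix $k<n$ and a Hermitian $Y\in\setC^{k\times k}$. Multiply the maps into $\setC^k$ by $e^{sY}$ from the left, and the maps out of $\setC^k$ by $e^{-sY}$ from the right. This changes $\nu_k$ by a similarity and leaves the other $\nu_j$ fixed. The derivative of $\sum_f\|f\|^2$ at $s=0$ is $2\tr(Y\mu_k)$.

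Let $(\Xi,X)$ be a Schur pair with distinct $x_k$, and let $G_k$ be the span of its first $k$ basis vectors. Consider the systems with $\nu_k=0$ for $k<n$, $\nu_n=X$, and $\range\wh P_k=G_k$. One such system consists of the inclusions $G_k\to G_{k+1}$ and the restrictions of $X$. On this set the function
\[
\sum_{k<n}\Big(\|P_k\|^2+\|Q_k\|^2-\zeta_k\log\det(\wh P_k^\ast\wh P_k)\Big)
\]
has compact sublevel sets, since all $\zeta_k>0$. At a minimizer the variation gives $\tr(Y(\mu_k+\zeta_kI))=0$ for all $Y$. So the minimizer is a ladder for $(\Xi,X)$. Pairs with distinct $x_k$ are dense, and by Lemma~\ref{ladder}(d) every Schur pair comes from a ladder. Define $\Phi(\Xi,X)=A$. By Lemma~\ref{ladder}(c),(d), the map $\Phi$ is well defined, injective, continuous and proper. It is semialgebraic by the Tarski--Seidenberg theorem.

(a) The first two properties are clear from (\ref{lad}) and (\ref{out}). For the third we may assume, by continuity, that the $x_k$ are distinct and $X$ has rank $n-1$. We use the reflections of \cite{Nak03} to reverse the order of the $x_k$. Take a solution of (\ref{lad}) with the $x_j$ in any order, and a $k$ with $\zeta_k>0$. The $2k\times k$ matrices
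\[
K=\begin{bmatrix}Q_{k-1}\\P_k\end{bmatrix},\qquad
L=\begin{bmatrix}P_{k-1}^\ast\\-Q_k^\ast\end{bmatrix}
\]
satisfy $L^\ast K=0$ and $K^\ast K=L^\ast L+\zeta_kI$. So they have polar decompositions $K=W_1T_1$ and $L=W_2T_2$, where $[W_1\ W_2]$ is unitary and $T_1,T_2$ commute. Replace $K$ by $W_1T_2$ and $L$ by $W_2T_1$. Then $\nu_k$ stays zero and $\mu_k$ changes sign. Moreover, $KL^\ast$ is unchanged and $KK^\ast-LL^\ast$ decreases by $\zeta_kI$. The diagonal blocks of these matrices show that $\nu_{k\pm1}$ are unchanged and that $\mu_{k\pm1}$ decrease by $\zeta_kI$. We have obtained a solution with $x_k$ and $x_{k+1}$ interchanged, and with the same $X$ and $A$.

Repeat this until the $x_j$ are decreasing, and then replace $(P,Q,x)$ by $(Q^\ast,P^\ast,-x)$. The result is a ladder with the matrices $-A$ and $X^\ast$. Since $X^\ast$ has only one complete invariant flag, the Schur pair of this ladder is $(-\Xi,X^\ast)$.

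(b) Let $w_1\cdots w_n$ be a word whose letters are counted by $\In\Delta$. Grade $\setC^k$ by $\Delta_k=\diag(w_1,\ldots,w_k)$ for $k<n$, and put $\Delta_n=\Delta$. Call a ladder graded if, for some such word, all $P_k$ are even and all $Q_k$ are odd. Equivalently,
\begin{equation}\label{adj}
E_k=\Delta_kB_k^\ast\Delta_{k+1}.
\end{equation}
Graded ladders form a closed set. For each of them $(\Xi,X)$ is graded and $A_k$ is $\Delta_k$-Hermitian. Every graded pair comes from a graded ladder. To see this, restrict the minimization above to graded systems and to even $Y$, and note that $\mu_k$ is then even.

Now let $A$ be $\Delta$-Hermitian with simple real eigenvalues $x_1<\cdots<x_n$. Choose eigenvectors with $v_i^\ast\Delta v_i=w_i=\pm1$. Let $B_k$ send the $i$th unit vector to $\sqrt{x_{k+1}-x_i}$ times the $i$th unit vector, or times $v_i$ if $k=n-1$. With $E$ given by (\ref{adj}), we have $\nu_k(B,E)=-\zeta_kI$ for $k<n$ and $A=x_nI-B_{n-1}E_{n-1}$. Minimize $\sum_k(\|B_k\|^2+\|E_k\|^2)$ over the closed set defined by these equations and (\ref{adj}). The variation with odd $Y$ preserves this set. The matrix $\mu_k(B,E)=2(\nu_k+\nu_k^\ast)$ is Hermitian and odd, so it vanishes at a minimizer. Thus $A$ comes from a graded ladder.

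Such matrices are dense among the $\Delta$-Hermitian matrices with real spectrum. In the basis of Proposition~\ref{can}, add to each Jordan block a small positive constant on the subdiagonal and a suitable small real shift. Lemma~\ref{ladder}(d) now gives the first claim of (b).

Let $\zeta_k>0$ in a graded ladder. Then $G_k$ is the spectral subspace of $\Xi$ for $x_1,\ldots,x_k$, and $\gdim G_k=\In\Delta_k$. By (\ref{prod}), $\wh B_k^\ast\Delta\wh B_k=\Delta_kp(A_k)$, where the real polynomial $p$ is positive on the spectrum of $A_k$. The segment from this matrix to $\Delta_k$ consists of invertible Hermitian matrices. So $\range\wh B_k$ is the spectral subspace of $A$ for $x_1,\ldots,x_k$, and $\Delta$ has inertia $\In\Delta_k$ on it too. Taking differences proves the second claim.

(c) Take a graded ladder for $A$. All $x_i$ equal $\alpha$. Let $0\le j<n$ and $k=n-j$. Lemma~\ref{ladder}(b) gives $G_k=\range X^j$, and (\ref{prod}) gives $\Delta(-N)^j=\wh E_k^\ast\Delta_k\wh E_k$. By Lemma~\ref{ladder}(a),
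\[
\gdim\range X^j=\gdim U_k^\perp=\In\big(\Delta(-N)^j\big).
\]
Now compare with (\ref{inertia}).
\eproof

\subsection{Varieties of invariant flags}
Let $X$ be odd and nilpotent, and let $w$ consist of a first run of $d$ letters $\tau$, followed by the word $w'$. Number the Jordan chains whose eigenvectors lie in $V^\tau$ by $1,\ldots,h$, in order of nonincreasing length. Call these eigenvectors $v_1,\ldots,v_h$. For $I\subseteq\{1,\ldots,h\}$, let $X_I$ be the map induced by $X$ on the quotient by the span of the $v_i$, $i\in I$. Its Jordan chains are obtained by deleting these vectors. Define polynomials by $p_\emptyset=1$ and
\begin{equation}\label{rec}
p_w(X;z)=\sum_{I=\{i_1<\cdots<i_d\}}z^{(i_1-1)+\cdots+(i_d-d)}\,p_{w'}(X_I;z).
\end{equation}
The next result follows by Spaltenstein's method \cite{Spa76}. For complete flags see also \cite{Sau17}.

\begin{lemma}\label{cells}
$\cF_w(X)$ has the homotopy type of a CW complex with cells of even dimension only. The number of $2j$-cells is the coefficient of $z^j$ in $p_w(X;z)$. If $\cF_w(X)$ is nonempty, it is connected and simply connected, and it is contractible only when it is a single point.
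\end{lemma}
\proof
The space $F_1$ is a $d$-dimensional subspace of the span of $v_1,\ldots,v_h$. For $i<j$, let $T_{ij}$ map chain $j$ onto the initial part of chain $i$ and annihilate the other chains. This map is even and commutes with $X$. The Schubert cell with index set $I$ is parametrized by an affine space of automorphisms of the form identity plus $\sum g_{ij}T_{ij}$, applied to the span of the $v_i$, $i\in I$. Its dimension is the exponent in (\ref{rec}). So the part of $\cF_w(X)$ over this cell is isomorphic to the product of the cell with $\cF_{w'}(X_I)$.

By induction, $\cF_w(X)$ has a filtration by closed subvarieties whose successive differences are affine spaces, counted by (\ref{rec}). Consider one step $Y'\subset Y$, with $Y\setminus Y'\cong\setC^j$. Apply Lemma~\ref{top}(b) to the function $(1+\|y\|)^{-1}$, extended by zero to $Y'$. It shows that the complement in $Y$ of a large ball of $\setC^j$ is homotopy equivalent to $Y'$. So, up to homotopy, the step attaches a $2j$-cell. Only $I=\{1,\ldots,d\}$ contributes to the constant term of (\ref{rec}), so there is at most one $0$-cell. The remaining claims follow.
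\eproof

\subsection{Single real eigenvalue case}
Recall that $\cU_w(\epsilon)=\{A\in\cU_w:\|A-C\|<\epsilon\}$.

\begin{theorem}\label{main}
Let $C=\alpha I+N\in\setC^{n\times n}$ be $\Delta$-Hermitian, with $\alpha\in\setR$ and $N$ nilpotent. There is $\epsilon_0>0$ such that the following hold for $0<\epsilon<\epsilon_0$.
\begin{enumerate}
\item[(a)] For every word $w$, the set $\cU_w(\epsilon)$ is empty or path connected.
\item[(b)] If $|w|=n$, then $\cU_w(\epsilon)$ is homotopy equivalent to $\cF_w(N)$. It is empty or simply connected, its integral homology is free and vanishes in odd degrees, and its Betti numbers satisfy $\sum_jb_{2j}z^j=p_w(N;z)$.
\item[(c)] The set $\cU_\emptyset(\epsilon)$ is homotopy equivalent to $\cL(N)$.
\end{enumerate}
\end{theorem}
\proof
We may assume $|w|=n-2c$ with an integer $c\ge0$. Let $R$ be a neutral subspace of dimension $c$. Then $\setC^n=R\oplus M\oplus\Delta R$ is an orthogonal decomposition, where $M=(R+\Delta R)^\perp$ is invariant under $\Delta$. If $A$ is $\Delta$-Hermitian and $AR\subseteq R$, then in an adapted orthonormal basis
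\[
\Delta=\begin{bmatrix}0&0&I\\0&\Delta_M&0\\I&0&0\end{bmatrix},\qquad
A=\begin{bmatrix}T&Y&K\\0&A_M&\Delta_MY^\ast\\0&0&T^\ast\end{bmatrix}.
\]
Here $T$ and $Y$ are arbitrary, $K$ is Hermitian, and $A_M$ is $\Delta_M$-Hermitian. If $A_M$ has real spectrum, write $A_M=\Phi(\Xi,X)$. By Theorem~\ref{model}(a), the operators $\Xi$ and $X$ on $M$ do not depend on the basis. They depend continuously and semialgebraically on $(A,R)$.

Let $\cZ$ be the set of triples $(A,R,F)$, with $A$ and $R$ as above, such that
\begin{enumerate}
\item[(i)] the eigenvalues of $T$ have nonnegative imaginary parts;
\item[(ii)] $A_M$ has real spectrum, $F\in\cF_w(X)$, and each $F_k$ is invariant under $\Xi$;
\item[(iii)] the largest eigenvalue of $\Xi$ on $F_k/F_{k-1}$ is at most the smallest on $F_{k+1}/F_k$, for $1\le k<r$.
\end{enumerate}
These conditions are closed and semialgebraic, and $(R,F)$ ranges over a compact set. So the projection $\pi(A,R,F)=A$ is proper. Let $\cZ^\circ$ be the subset on which the inequalities in (i) and (iii) are strict.

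If $T$ has no real eigenvalue, the real root subspaces of $A$ and of $A_M$ have the same inertia. So Theorem~\ref{model}(b) gives $\pi(\cZ^\circ)\subseteq\cU_w$. Conversely, let $A\in\cU_w$. It has exactly $n-2c$ real eigenvalues. Hence $R$ must be its spectral subspace for the open upper half-plane, and $F$ must be the spectral flag of $\Xi$ cut at the ends of the runs of $w$. By Theorem~\ref{model}(b), this triple does lie in $\cZ^\circ$. Thus $\pi^{-1}(\cU_w)=\cZ^\circ$, and $\pi:\cZ^\circ\to\cU_w$ is a proper continuous bijection. It is therefore a homeomorphism.

For $s\ge0$ define $h_s:\cZ\to\cZ$ by keeping $R,F,X,Y,K$ fixed and making the replacements
\begin{equation}\label{push}
T\mapsto T+\imath sI,\qquad
\Xi\mapsto\Xi+s\sum_{k=1}^r\Big(k-\frac{r+1}2\Big)\Pi_{F_k\cap F_{k-1}^\perp}.
\end{equation}
The new pair on $M$ is a graded Schur pair, because $XF_k\subseteq F_{k-1}$. The map $h$ is jointly continuous, $h_0$ is the identity, and $h_s(\cZ)\subseteq\cZ^\circ$ for $s>0$.

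Let $\cZ_\epsilon$ be the open subset of $\cZ$ on which $\|A-C\|<\epsilon$. By a partition of unity there is a continuous function $s(y)>0$ on $\cZ_\epsilon$ such that $h_s(y)\in\cZ_\epsilon$ for $0\le s\le s(y)$. Then $y\mapsto h_{s(y)}(y)$ is a homotopy inverse of the inclusion $\cZ^\circ\cap\cZ_\epsilon\subseteq\cZ_\epsilon$. With Lemma~\ref{top}(b) we obtain, for small $\epsilon$,
\begin{equation}\label{equiv}
\cU_w(\epsilon)\cong\cZ^\circ\cap\cZ_\epsilon\simeq\cZ_\epsilon\simeq\pi^{-1}(C).
\end{equation}

For $A=C$, conditions (i) and (iii) are automatic. Let $N_R$ be the nilpotent map induced by $N$ on $(\Delta R)^\perp/R$, equipped with the induced Hermitian form. By Theorem~\ref{model}(c), the points of $\pi^{-1}(C)$ with a given neutral invariant $R$ form a copy of $\cF_w(N_R)$. For $c=0$ this proves (b), in view of Lemma~\ref{cells}. For $w=\emptyset$ it proves (c).

For (a) we use the fact that a compact Hausdorff space is connected if it maps onto a connected Hausdorff space with connected fibers. In this argument the empty set counts as connected. Let $\cR_w(N)$ be the set of $c$-dimensional neutral invariant subspaces $R$ with $\cF_w(N_R)\ne\emptyset$. It is compact, being the image of $\pi^{-1}(C)$. By Lemma~\ref{cells} it suffices to show that $\cR_w(N)$ is connected. We use induction on $c$, the case $c=0$ being trivial.

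Consider the compact set of pairs $(L,R)$, where $R\in\cR_w(N)$ and $L$ is a line in $R\cap\ker N$. It maps onto $\cR_w(N)$. Its projection to $L$ has the fibers $\cR_w(N_L)$, which are connected by induction. It remains to show that the image $\cE$ of this projection is connected. The set $\cE$ is closed and consists of neutral lines in $\ker N$. It is invariant under all $\Delta$-unitary matrices that commute with $N$.

Let $m$ be the largest block size, and let $V_m$ be the span of the $e_{i1}$ with $m_i=m$. Suppose $\cE$ contains a line spanned by some $v\notin V_m$. Then $v$ has a nonzero component along an $e_{j1}$ with $m_j<m$. For any nonzero $u\in V_m$, let $W$ map chain $j$ onto the initial part of the chain of length $m$ with eigenvector $u$, and let it annihilate the other chains. Then $WN=NW$ and $W^2=0$. Since $\range W\subseteq\range N$, the matrix $\Delta W^\ast\Delta$ vanishes on $\ker N$. So $\exp(s(W-\Delta W^\ast\Delta))$ is $\Delta$-unitary, commutes with $N$, and maps $v$ to $v+sWv$. Letting $s\to\infty$, we join the line of $v$ to the line of $u$ inside $\cE$. Thus $\cE$ contains all lines of $V_m$ and is connected.

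Otherwise all lines of $\cE$ lie in $V_m$. Give $V_m$ the form $\diag(\sigma_i:m_i=m)$. Its isometries extend along the chains to $\Delta$-unitary matrices that commute with $N$. Their orbits are the sets of positive, negative and neutral lines for this form. Each orbit is connected, and if there is more than one, the neutral lines lie in the closure of the other two. So the closed invariant set $\cE$ is connected in this case too. Finally, $\cU_w(\epsilon)$ is open, so it is path connected.
\eproof

\begin{remark}\rm
Under the generic condition of \cite{Xu25}, the blocks of size $\rho$ produce eigenvalues $\alpha+t^{1/\rho}\mu+o(t^{1/\rho})$ of $C+tD$, where $\mu$ runs through the $\rho$th roots of nonzero numbers. For $\rho\ge3$ some of these roots are not real. If such a block is present, the sets in Theorem~\ref{main}(b) cannot be reached along any generic direction.
\end{remark}

The topology decides whether eigenvalues can be separated, or removed from the axis, by a continuous rule.

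\begin{corollary}\label{rule}
In Theorem~\ref{main}, let $|w|=n$ or $w=\emptyset$, and suppose that $C$ lies in the closure $\overline{\cU}_w$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are a neighborhood $\mathcal N$ of $C$ in $\overline{\cU}_w$ and a continuous map $g$ on $\mathcal N\times[0,1]$ with $g(A,0)=A$ and $g(A,s)\in\cU_w$ for $s>0$.
\item[(b)] $\cU_w(\epsilon)$ is contractible for small $\epsilon$.
\item[(c)] $\cF_w(N)$, respectively $\cL(N)$, is a single point.
\end{enumerate}
For $w=\emptyset$ they hold if and only if all Jordan blocks have even size and the same sign.
\end{corollary}
\proof
Assume (a). For small $s$, the inclusion $\cU_w(\epsilon)\subseteq\cU_w(2\epsilon)$ is homotopic to $g(\cdot,s)$. This map extends to the $\epsilon$-neighborhood of $C$ in $\overline{\cU}_w$, which is contractible by Lemma~\ref{top}(b). The inclusion is also a homotopy equivalence, so (b) holds.

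Assume (b). For $|w|=n$, Lemma~\ref{cells} gives (c). The set $\cL(N)$ is a nonempty compact real algebraic set. Such a set has nonzero mod $2$ homology in its top dimension \cite[Sec.~11.3]{BocCR98}. So it is contractible only if it is a point.

Assume (c). We have $\pi(\cZ)=\overline{\cU}_w$. It suffices to show that the fibers of $\pi$ near $C$ are single points. Then $\pi$ is a homeomorphism there, and $g(A,s)=\pi h_s\pi^{-1}(A)$ has the required properties.

For $|w|=n$, the fiber over $A=\Phi(\Xi,X)$ is contained in $\cF_w(X)$. The dimension of these complex projective varieties is upper semicontinuous in $X$, so it is zero for $A$ near $C$. By Lemma~\ref{cells} they are points.

For $w=\emptyset$, Proposition~\ref{can}(b) shows that all blocks of $C$ are even with the same sign, say $+1$. Then $\Delta N$ has $n/2$ positive eigenvalues. Hence $\Delta(A-xI)$ has at least $n/2$, for $A$ near $C$ and every real eigenvalue $x$ of $A$. A subspace $R$ in the fiber over $A$ contains the spectral subspace for the upper half-plane, and it meets each real root subspace in a Lagrangian subspace. So the spectral subspace complementary to the root subspace of $x$ contributes exactly half its dimension to the count. A block of size $m$ at $x$ contributes $m/2$ if $m$ is even and its sign is $+1$, and less otherwise. Thus all blocks at $x$ are even with sign $+1$, and $R$ is unique by Proposition~\ref{can}(b).

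The last assertion of the corollary is again Proposition~\ref{can}(b).
\eproof

\subsection{General case}
Let $C$ be any $\Delta$-Hermitian matrix, with distinct real eigenvalues $\alpha_1,\ldots,\alpha_q$. Write $C=\diag(C_0,C_1,\ldots,C_q)$, with $\Delta$ block diagonal as well. Here $C_i$ belongs to $\alpha_i$, and $C_0$ to the nonreal eigenvalues. For a collision-free $A$ near $C$, the real eigenvalues near $\alpha_i$ form a word $w^{(i)}$, which we call the {\em word of $A$ at $\alpha_i$}.

\begin{theorem}\label{general}
Let $\epsilon$ be sufficiently small. The set of collision-free $A$ with $\|A-C\|<\epsilon$ and with given words $w^{(1)},\ldots,w^{(q)}$ is homotopy equivalent to the product of the sets $\cU_{w^{(i)}}(\epsilon)$ of the blocks $C_i$. In particular, two collision-free matrices in this ball can be joined by a collision-free path in the ball if and only if they have the same word at every $\alpha_i$.
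\end{theorem}
\proof
Let $K$ have zero diagonal blocks, with $\Delta K$ skew-Hermitian, and put $Z=(I+K)(I-K)^{-1}$. Then $Z$ is $\Delta$-unitary. Consider the rational map
\begin{equation}\label{block}
(K,A_0,\ldots,A_q)\mapsto Z\diag(A_0,\ldots,A_q)Z^{-1},
\end{equation}
where the block diagonal matrix is $\Delta$-Hermitian. Its derivative at $(0,C_0,\ldots,C_q)$ is invertible, because the blocks have disjoint spectra. So it gives semialgebraic coordinates on the $\Delta$-Hermitian matrices near $C$. By Lemma~\ref{top}(a), we may replace $\|A-C\|$ by the maximum of $\|K\|$ and the $\|A_i-C_i\|$. The set becomes a product in which $K$ and $A_0$ range over balls. The last claim follows from Theorem~\ref{main}(a), since the words are locally constant.
\eproof

\section{Perturbation sets for Hamiltonian matrices}\label{sec4}
Let $n$ be even and $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}\in\setR^{n\times n}$. A matrix $H$ is {\em Hamiltonian} if $JH$ is Hermitian. Equivalently, $C=-\imath H$ is $\Delta$-Hermitian for $\Delta=-\imath J$, and this $\Delta$ satisfies $\Delta^2=I$. We transfer all terms from $C$ to $H$. The eigenvalue $\imath\alpha$ of $H$ corresponds to $\alpha$, the signs are those of $-\imath v^\ast Jv$, and the left half-plane corresponds to the upper half-plane. Theorems~\ref{main} and~\ref{general} and Corollary~\ref{rule} then hold for complex Hamiltonian matrices as they stand.

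\subsection{Real Hamiltonian case}
The matrix $H$ is real if and only if $C=-\bar C$. We now allow only real Hamiltonian perturbations, and denote the corresponding subset of $\cU_w(\epsilon)$ by $\cU_w^{\setR}(\epsilon)$. The word at $-\imath\alpha$ is determined by the word at $\imath\alpha$.

\begin{theorem}\label{real}
Let $H$ be real and Hamiltonian, and let $\epsilon$ be sufficiently small.
\begin{enumerate}
\item[(a)] Prescribe the words at the eigenvalues $\imath\alpha$ with $\alpha\ge0$. The set of real collision-free Hamiltonian matrices within distance $\epsilon$ of $H$ and with these words is homotopy equivalent to a product. The factors are the complex sets of Theorem~\ref{main} for $\alpha>0$ and, if $H$ is singular, the real set for its nilpotent part. If $H$ is nonsingular, the set is empty or path connected.
\item[(b)] If $H$ is nilpotent, then $\cU_\emptyset^{\setR}(\epsilon)$ is homotopy equivalent to the set of real Lagrangian invariant subspaces of $H$.
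\item[(c)] Let $H$ be nilpotent, $N=-\imath H$, and $|w|=n$. Up to even automorphisms commuting with $N$, there is a unique complex bilinear symplectic form $\omega$ for which $N$ is skew-adjoint and both eigenspaces of the grading (\ref{grading}) are isotropic. The set $\cU_w^{\setR}(\epsilon)$ is homotopy equivalent to the variety of flags $F\in\cF_w(N)$ in which $F_{r-k}$ is the $\omega$-orthogonal complement of $F_k$ for all $k$.
\end{enumerate}
\end{theorem}
\proof
(a) Use (\ref{block}), with the blocks regarded as operators on the spectral subspaces of $C$. Conjugation interchanges the subspaces for $\alpha$ and $-\alpha$. The condition $A=-\bar A$ means that $K$ is real and that the block diagonal factor equals minus its conjugate. So the blocks for $\alpha>0$ are free, and they determine those for $-\alpha$. In a real symplectic basis, the block for zero is $-\imath$ times a real Hamiltonian matrix. Now argue as in Theorem~\ref{general}.

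(b) Restrict $\cZ$ to the points with $A=-\bar A$ and $R=\bar R$. This subset contains the point over each matrix in $\cU_\emptyset^{\setR}(\epsilon)$, because the stable subspace of a real matrix is real. It is preserved by $h_s$, which adds $\imath s(\Pi_R-\Pi_{R^\perp})$ to $A$. So the proof of (\ref{equiv}) applies to it.

(c) By Theorem~\ref{model}(a), $A=\Phi(\Xi,X)$ satisfies $A=-\bar A$ if and only if $\Xi=-\bar\Xi$ and $X=X^T$. The eigenspaces of $\Delta$ are isotropic for the form $u^TJv$, and an odd symmetric $X$ is skew-adjoint for it. Theorem~\ref{model}(c) transports this form to the required $\omega$. Any second such form is $\omega(Tu,v)$, where $T$ is invertible, even, $\omega$-selfadjoint and commutes with $N$. A square root of $T$ that is a polynomial in $T$ transforms one form into the other.

A graded subspace is invariant under $J$, so its complement for $u^TJv$ is the conjugate of its Euclidean complement. Restrict $\cZ$ to the points with $A=-\bar A$ and $F_{r-k}=\bar F_k^\perp$ for all $k$. This subset contains the point over each matrix in $\cU^{\setR}_w(\epsilon)$, since there $F$ is the spectral flag of $\Xi=-\bar\Xi$ cut at the sign changes. Conjugation interchanges the $k$th and the $(r+1-k)$th projectors in (\ref{push}), so $h_s$ preserves the subset. The proof of (\ref{equiv}) applies again.
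\eproof

\subsection{A special case}
Suppose $H$ has the single eigenvalue $\imath\alpha$, and all its Jordan blocks have even size and sign $+1$. This is the structure studied in \cite{MehX24} and \cite[Sec.~4.3]{Xu25}. By Corollary~\ref{rule}, the small complex perturbations that remove the eigenvalue from the axis form a contractible set.

The equality of the signs matters. Take two blocks of size two with opposite signs. A Lagrangian invariant subspace other than $\ker N$ is spanned by
\[
e_{11}+ze_{21}\quad\mbox{and}\quad e_{12}+ze_{22}+\imath ye_{11},\qquad |z|=1,\quad y\in\setR.
\]
So $\cL(N)$ is the one-point compactification of a cylinder. The removing perturbations have the homotopy type of the wedge of a circle and a two-sphere, and no continuous removal rule exists.

Even with equal signs, the perturbations that keep the eigenvalues on the axis can have nontrivial topology. For $s$ blocks of size two and sign $+1$ we have $V^-=\ker N$. The word $(-)^s(+)^s$ gives a single flag. For $0<d<s$ and the word $(-)^d(+)^d(-)^{s-d}(+)^{s-d}$, the subspace $F_1\subset\ker N$ is arbitrary and determines the flag. These perturbations have the homotopy type of the Grassmannian of $d$-planes in $\setC^s$.

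Finally, let $H$ be real and nilpotent, with two blocks of even size $m$ and sign $+1$, and let $w=(-+)^m$. By uniqueness, $\omega$ is the tensor product of a symplectic form on one chain with a nondegenerate symmetric form on the plane $\ker N$. The latter form has exactly two isotropic lines.

For $m=2$, the space $F_2$ is the span of the graded chain through $F_1$. It is $\omega$-isotropic exactly when $F_1$ is one of these two lines. So $\cU_w^{\setR}(\epsilon)$ has two contractible components, although $\cU_w(\epsilon)$ has the homotopy type of a two-sphere.

For $m=4$, pass from $F_1$ to the quotient of its $\omega$-complement by $F_1$. If $F_1$ is not one of the two lines, the chains of the quotient have the signs $(+,-)$ and $(-,+,-,+)$, and there is exactly one way to complete the flag. If it is one of the two lines, the chains have the signs $(+,-,+)$ and $(-,+,-)$. The next line is then forced, and it leads to the case $m=2$, so there are two completions. The flags of the first kind depend rationally on $F_1$, and their closure is a projective line. Thus the variety consists of a two-sphere and two isolated points. The set $\cU_w^{\setR}(\epsilon)$ has three components, and all three have the same word.

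\section{Conclusions}\label{sec5}
For complex $\Delta$-Hermitian and Hamiltonian matrices, and for nonsingular real Hamiltonian matrices, the ordered signs classify the small collision-free perturbations up to deformation. No generic condition is needed. The perturbations that split an eigenvalue along the axis with given signs, and those that remove it, have the homotopy types of varieties of invariant subspaces of the unperturbed matrix. At the zero eigenvalue of a real Hamiltonian matrix these varieties reveal local invariants beyond the signs.

Two questions remain open. We have no general formula for the number of components in the real singular case. When only some of the eigenvalues leave the axis, we have proved connectedness in the complex case and given the compact model (\ref{equiv}), but we have not computed its homology.

\end{document}
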